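# FROM WEAK TO STRONG UNIFORM LIMIT THEOREMS BY A UNIVERSAL MODIFICATION OF ESTIMATORS, WITH AN APPLICATION TO LENGTH-BIASED SAMPLING AND TYPE I CENSORING

Claude

*Autonomous unpublished manuscript*

Almost sure limit theorems for estimators do not follow from their counterparts in probability, and are usually proved one model at a time. We show that, for i.i.d. observations and a countable index class, they do follow once the estimator is modified by a rule that uses no knowledge of the model. A linear representation with remainder $O_P(n^{-\alpha})$ becomes the same representation with remainder $O((\log\log n/n)^{\alpha})$ almost surely, provided the norm of the influence function has a moment of order $1/(1-\alpha)$. One rule serves all $\alpha>0$ up to any prescribed bound less than 1, and there are models in which no estimator improves on this rate. Related rules turn any estimator with a tight centred Gaussian limit at rate $\sqrt n$ into one that satisfies Strassen's invariance principle and the compact law of the iterated logarithm (LIL), with no entropy or envelope condition. If the coordinates of the estimator are asymptotically linear, its central limit theorem can be retained as well.

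2020 *Mathematics Subject Classification.* 60F15, 60F17, 62G20, 62N02.

*Key words and phrases.* Bahadur representation, Length-biased sampling, Strong invariance principle, Uniform limit theorems.

## 1. Introduction

### 1.1. Brief review

The law of large numbers, the central limit theorem and the LIL are the three basic descriptions of the error of an estimator. For sums, the relations among them are well understood. This paper studies these relations for arbitrary estimators.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$, let $\mathbb P_n$ be the empirical measure, and put $\ell_n=\log\log n$. Let $\mathcal F$ be a countable set, typically a class of functions, and let $L^\infty(\mathcal F)$ carry the supremum norm $\|\cdot\|$. This setting covers separable Banach spaces, and distribution functions under the Kolmogorov distance. An *estimator* of $\theta\in L^\infty(\mathcal F)$ is any sequence $\hat\theta_n(X_1,\dots,X_n)\in L^\infty(\mathcal F)$. All maps into $L^\infty(\mathcal F)$ are assumed to have measurable coordinates.

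The uniform law of large numbers states that $\|\hat\theta_n-\theta\|\to0$ a.s. The uniform central limit theorem states that

$$\sqrt n(\hat\theta_n-\theta)\Rightarrow W\quad\text{in }L^\infty(\mathcal F),\tag{1.1}$$

where $W$ is a tight centred Gaussian process (see Van der Vaart and Wellner, 1996). The uniform LIL states that, almost surely, $\sqrt{n/(2\ell_n)}\,(\hat\theta_n-\theta)$ is relatively compact with set of limit points

$$K_W=\{\varphi\mapsto E[\gamma W(\varphi)]:E\gamma^2\le1\}.$$

The first and third statements follow from Strassen's invariance principle. This says that, on an enlarged probability space, there are i.i.d. copies $W_i$ of $W$ with

$$\Big\|n(\hat\theta_n-\theta)-\sum_{i\le n}W_i\Big\|=o\big(\sqrt{n\ell_n}\big)\quad a.s.\tag{1.2}$$

For the empirical measure, (1.1) implies the LIL and (1.2) under a moment condition on the envelope, and such a condition is necessary. See Kuelbs and Dudley (1980), Goodman et al. (1981) and Dudley and Philipp (1983).

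For a nonlinear estimator one also needs an almost sure bound on the remainder $\hat\theta_n-\theta-\mathbb P_n\zeta$, where $\zeta$ is the influence function. Such strong representations go back to Bahadur (1966) and Kiefer (1967). They are derived from the structure of the particular estimator; He and Shao (1996), for example, treat M-estimators. Almost sure control of remainders is also required in time-uniform inference (Waudby-Smith et al., 2024).

The closest model-free device is to compute the estimator on disjoint blocks and take a median. See Nemirovsky and Yudin (1983), Minsker (2015) and Hsu and Sabato (2016). Combined with doubling of the sample size, as in Duchi and Haque (2024), it turns a rate in probability for the *whole error* into an almost sure rate. It does not preserve the linear term, because the median and the mean of the block estimates typically differ by order $n^{-1/2}$. Minsker (2019) refines the device using rates of normal approximation. Our aim is to keep the linear term, without knowing it, and to improve only the remainder.

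### 1.2. Length-biased sampling and type I censoring

Let $Y>0$ be a lifetime with distribution function $F$ and mean $\mu$, and let $T$ be a truncation time. Assume that

(i): $Y$ and $T$ are independent;

(ii): $T$ is uniform on $(0,\tau_L)$, where $F(\tau_L)=1$;

(iii): follow-up ends at $T+\tau$, for a known $\tau>0$.

One samples $X=(T,Z,\delta)$ conditionally on $Y\ge T$, where $Z=Y\wedge(T+\tau)$ and $\delta=I\{Y\le T+\tau\}$. The weight $\omega=\delta/(Z\wedge\tau)$ satisfies $E[\omega\varphi(Z)]=\mu^{-1}\int\varphi\,dF$. The estimator of De Uña-Álvarez (2004) is given by $\int\varphi\,d\widehat F=\mathbb P_n[\omega\varphi(Z)]/\mathbb P_n\omega$, so that

$$\int\varphi\,d(\widehat F-F)=\frac{\mathbb P_n\zeta_\varphi}{\mu\,\mathbb P_n\omega},\qquad \zeta_\varphi=\mu\omega\Big(\varphi(Z)-\int\varphi\,dF\Big).\tag{1.3}$$

Zamini and Jomhoori (2020) proved the three uniform limit theorems for $\widehat F$ under bracketing conditions, following work of Bae and Kim (2003) on Kaplan–Meier integrals. For the last two theorems they assumed that $F$ has no mass near zero. Their Lemma 3.10 presents (1.2) as a restatement of (1.1). The conclusion is correct under their assumptions, by (1.3) and the theorem of Dudley and Philipp. The implication itself fails, even for $\widehat F$, as the following version of a classical example shows (compare James, 1975).

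**Example 1.1.** Let $F$ be uniform on $[1,2]$ and $\tau=1$. Then $\widehat F$ is the empirical distribution of the uncensored observations, which have law $F$. Put $\chi(t)=t^{1/2}\log^{1/4}(1/t)$ and
$$\mathcal F=\{I_{(1,1+t]}/\chi(t):t\in(0,1/2]\cap\mathbb Q\}.$$
The Chibisov–O'Reilly theorem (O'Reilly, 1974) gives (1.1). By the Borel–Cantelli lemma, the $n$th uncensored value is below $1+1/(n\log n)$ infinitely often. At these times the uniform error is at least a constant times $n^{-1/2}\log^{1/4}n$, so the LIL fails.

We show that the implication becomes true, in every i.i.d. model, after the estimator is modified. We also prove a quantitative form for remainders and show that its rate is optimal. Section 2 contains the constructions and the theorems. The supporting lemmas are proved in Section 3.

## 2. Main Results

Fix an estimator $\hat\theta$ and an arbitrary element $\theta_0\in L^\infty(\mathcal F)$.

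**Definition 2.1.** For $j,a\ge0$, the *block* of level $j$ and position $a$ is $B_{j,a}=\{a2^j+1,\dots,(a+1)2^j\}$. Its *parent* is the block of level $j+1$ containing it. For a block $B$, put
$$S(B)=|B|\,\hat\theta_{|B|}(X_i,\ i\in B).$$
Put $V(B)=\theta_0$ on level 0. If $V$ is defined on the two halves $B',B''$ of $B$, put
$$D(B)=\|S(B)-V(B')-V(B'')\|.$$
The *rule with threshold* $t$ is

$$V(B)=\begin{cases}S(B),&D(B)\le t,\\ V(B')+V(B''),&D(B)>t.\end{cases}\tag{2.1}$$

In both cases,

$$\|V(B)-V(B')-V(B'')\|\le t.\tag{2.2}$$

The idea of checking estimators against each other across scales is due to Lepski (1990); Devroye et al. (2016) use it for medians of means. In (2.1) the check is made separately on each block. A rejected value is replaced by the sum of the values of its halves, and this is what preserves the linear term.

The thresholds are learned from the data. Fix $p_0\ge2$ and put
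$$\lambda=2^{1/(3p_0)},\quad M=\lceil3\cdot4^{1/(\lambda-1)}\rceil,\quad h_j=\lceil12\log(j+1)\rceil,\quad k_j=Mh_j,\quad n_j=2^{j+1}k_j.$$

**Definition 2.2.** Call $B_{j,a}$ *late* if $a\ge2k_j$, that is, if it lies to the right of $n_j$. Singletons are late, and so are the halves of $B_{j,a}$ when $a\ge k_j$. For $j=1,2,\dots$ in turn, let $t_j$ be the $h_j$th largest of
$$D(B_{j,a}),\qquad k_j\le a<2k_j,$$
and define $V$ on the late blocks of level $j$ by the rule with threshold $t_j$. Let $\mathcal D_n$ be the partition of $\{1,\dots,n\}$ into the maximal late blocks contained in it, and set
$$\tilde\theta_n=\frac1n\sum_{B\in\mathcal D_n}V(B).$$

Since $t_j$ depends only on $X_1,\dots,X_{n_j}$, this is an estimator. The map $\hat\theta\mapsto\tilde\theta$ depends only on $p_0$ and $\theta_0$.

### 2.1. The Uniform Law of Large Numbers and Strong Representations

The following is the main theorem. None of $P$, $\theta$, $\zeta$, $p$ and $\rho$ is used in the construction of $\tilde\theta$.

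**Theorem 2.1.** *Let $1<p\le p_0$, and let $\zeta$ be an $L^\infty(\mathcal F)$-valued function with $E\|\zeta(X_1)\|^p<\infty$. Let $\rho$ be a positive function on $[1,\infty)$ such that $x^{1-1/p}\rho(x)$ is nondecreasing. If*
$$\|\hat\theta_n-\theta-\mathbb P_n\zeta\|=O_P(\rho(n)),$$
*then*
$$\|\tilde\theta_n-\theta-\mathbb P_n\zeta\|=O\Big(\rho\Big(\frac n{\log\log n}\Big)\Big)\quad a.s.$$
*The same holds with $o_P$ and $o$ in place of $O_P$ and $O$.*

*Proof.* Apply Lemma 3.4 with $s(x)=Ax\rho(x)$. Its hypothesis holds for some $A>0$ in the first case, and for every $A>0$ in the second. □

**Corollary 2.1.** (a) *If $\|\hat\theta_n-\theta\|\to0$ in probability, then $\|\tilde\theta_n-\theta\|\to0$ a.s.*

(b) *Let $\theta$ be real, $2<p\le p_0$, $E\zeta=0$ and $E|\zeta|^p<\infty$. If $\hat\theta_n-\theta-\mathbb P_n\zeta=O_P(n^{1/p-1})$, then on an enlarged space there are i.i.d. $N(0,E\zeta^2)$ variables $W_i$ with*
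$$n(\tilde\theta_n-\theta)=\sum_{i\le n}W_i+O\big(n^{1/p}\ell_n^{1-1/p}\big)\quad a.s.$$

*Proof.* For (a), take $\zeta=0$ and $\rho=1$. For (b), combine Theorem 2.1 with the $o(n^{1/p})$ Gaussian approximation of partial sums (Komlós et al., 1976; Major, 1976). □

A conclusion like (a) can also be reached with medians. The new content of Theorem 2.1 lies in the case $\zeta\ne0$.

For $\rho(n)=n^{-3/4}$ the theorem gives $(\ell_n/n)^{3/4}$, the exact order found by Kiefer (1967) for a sample quantile. The next theorem shows that the power of $\ell_n$ is optimal for every exponent, among all estimators.

**Theorem 2.2.** *Let $0<\alpha<1$. In the model* (i)–(iii) *there are a family of two-point distributions $F$, a real parameter $\theta(F)$ and bounded centred functions $\zeta_F$ with the following properties.*

(a) *Some estimator satisfies $\hat\theta_n-\theta(F)-\mathbb P_n\zeta_F=O_P(n^{-\alpha})$ at every $F$ in the family.*

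(b) *For every estimator $\check\theta$ there is an $F$ in the family under which*
$$\limsup_{n\to\infty}\,(n/\ell_n)^\alpha\,|\check\theta_n-\theta(F)-\mathbb P_n\zeta_F|>0\quad a.s.$$

*Proof.* We use the reduction to the digits of a Cantor set from Duchi and Haque (2024), who extended a bound of Farrell (1964).

Let $F$ be supported on fixed points $0<y_0<y_1\le\tau\wedge\tau_L$. There is then no censoring, and the likelihood is that of the Bernoulli variables $\xi_i=I\{Z_i=y_1\}$. Their mean $u$ can be any number in $(0,1)$.

Choose $b\ge5$ with $b^{2\alpha}\ge3$. For $v\in\{-1,1\}^{\mathbb N}$ put
$$u(v)=\tfrac12+\sum_{k\ge1}v_kb^{-k}\in[\tfrac14,\tfrac34],\qquad g(v)=\sum_{k\ge1}v_kb^{-2\alpha k}.$$
If $v$ and $v'$ first differ at $k$, then

$$1\le b^k|u(v)-u(v')|\le3,\qquad1\le b^{2\alpha k}|g(v)-g(v')|\le3.\tag{2.3}$$

Index the family by $v$, and take $\theta=u+g$ and $\zeta=\xi-u$. Thus $\theta+\mathbb P_n\zeta=\bar\xi_n+g(v)$.

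(a) Let $\hat\theta_n=\bar\xi_n+g(\hat v)$, where $u(\hat v)$ is nearest to $\bar\xi_n$. By (2.3), the remainder is at most $3(2|\bar\xi_n-u|)^{2\alpha}=O_P(n^{-\alpha})$.

(b) Put $c=10^{-3}$ and $N_k=\lceil cb^{2k}\log k\rceil$ for $k\ge2$. Choose $v'$ with $g(v')$ nearest to $\check\theta_{N_k}-\bar\xi_{N_k}$, and let $E_k=\{v_k'\ne v_k\}$. On $E_k$, the remainder at time $N_k$ has absolute value at least
$$\tfrac12b^{-2\alpha k}\sim\tfrac12(c\,\ell_{N_k}/N_k)^\alpha.$$

Let the $v_k$ be independent random signs, and put $\mathcal G_k=\sigma(v_1,\dots,v_{k-1},X_1,\dots,X_{N_k})$. Then $E_k\in\mathcal G_{k+1}$. The values of $u$ compatible with $v_1,\dots,v_{k-1}$ lie in a subinterval of $[1/4,3/4]$ of length at most $3b^{-k}$. On this interval the log-likelihood oscillates by at most
$$18N_kb^{-k}\big(|\bar\xi_{N_k}-u|+3b^{-k}\big).$$
By the classical LIL this is at most $(18\sqrt c+54c+o(1))\log k$ a.s., hence eventually at most $\log k$.

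Both values of $v_k$ then have conditional probability at least $1/(2k)$ given $\mathcal G_k$. So $\sum_kP(E_k\mid\mathcal G_k)=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often a.s. Fubini's theorem gives (b) for almost every $v$. □

### 2.2. The Uniform Central Limit Theorem

If $\rho(n/\ell_n)=o(n^{-1/2})$ in Theorem 2.1, then $\tilde\theta$ has the same weak limit as the linear term. Often the remainder is only known to be $o_P(n^{-1/2})$. To keep the central limit theorem in that case, we continue the recursion to larger blocks.

**Definition 2.3.** Call $B_{j,a}$ *early* if $1\le a<2k_j$. Define $V$ on the early blocks of level $j$, recursively in $j$, by the rule with threshold $2^{j/2}$. Let $\mathcal D_n^*$ be the partition of $\{1,\dots,n\}$ into the maximal early or late blocks contained in it, and set
$$\theta_n^*=\frac1n\sum_{B\in\mathcal D_n^*}V(B).$$

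**Theorem 2.3.** *Assume* (1.1). *Assume also that for each $\varphi\in\mathcal F$ there is a centred $\zeta_\varphi\in L^2(P)$ with*

$$\hat\theta_n(\varphi)-\theta(\varphi)=\mathbb P_n\zeta_\varphi+o_P(n^{-1/2}).\tag{2.4}$$

*Then $\sqrt n\,\|\theta_n^*-\hat\theta_n\|\to0$ in probability, and both $\theta^*$ and $\tilde\theta$ satisfy* (1.2). *In particular, $\theta^*$ satisfies the uniform law of large numbers, the uniform central limit theorem with limit $W$, and the uniform LIL with limit set*
$$K_W=\{\varphi\mapsto P(\zeta_\varphi g):Pg^2\le1\}.$$

The class $\{\zeta_\varphi\}$ need not be Donsker, and nothing is assumed about its envelope.

*Proof.* Take $\zeta^d$, $W^d$, $W_i$ and $W_i^d$ from Lemma 3.5. Given $\epsilon\in(0,1/20]$, take $\eta\le\epsilon$ from Lemma 3.6. Choose $d$ so large that (3.7) holds and $E\|W-W^d\|\le\epsilon$.

Lemma 3.6(a), applied to $\zeta^d$, and (3.7) give
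$$\limsup_nP\big(\sqrt n\|\theta_n^*-\hat\theta_n\|>2\sqrt\epsilon+\eta\big)\le7\sqrt\epsilon+\eta.$$
Lemma 3.6(b), (3.8) and Proposition 3.2(a), applied to $W_i-W_i^d$, give
$$\limsup_n\,(n\ell_n)^{-1/2}\Big\|n(\theta_n^*-\theta)-\sum_{i\le n}W_i\Big\|\le C\sqrt\epsilon+2\epsilon\quad a.s.$$
The $W_i$ do not depend on $\epsilon$, so we may let $\epsilon\downarrow0$. For $\tilde\theta$, use Lemma 3.4 with $p=2$ and $s(x)=\eta\sqrt x$ in place of Lemma 3.6(b). The LIL follows from (1.2) and Proposition 3.2(a). □

We return to Section 1.2. Let $\theta_0$ correspond to a fixed point mass, and let $\widehat F$ equal this point mass when all observations are censored.

**Corollary 2.2.** *Assume* (i)–(iii). *Let $\mathcal F$ be a countable class of $F$-integrable functions with a finite envelope and $\sup_\varphi|\int\varphi\,dF|<\infty$. Suppose that the class $\{\zeta_\varphi\}$ in* (1.3) *is $P$-Donsker. Then Definition 2.3, applied to $\widehat F$, yields a distribution function estimator that satisfies all three uniform limit theorems and* (1.2), *with the same Gaussian limit as $\widehat F$.*

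*Proof.* Since $\mu\mathbb P_n\omega\to1$ a.s., (1.3) gives (1.1) and (2.4). The estimator $\theta_n^*$ is a convex combination of $\theta_0$ and block estimates, so it corresponds to a distribution function. □

By (1.3), the Donsker assumption says exactly that $\widehat F$ satisfies the uniform central limit theorem. No bracketing condition or gap at the origin is needed, and Example 1.1 is covered.

### 2.3. The Uniform LIL

For the LIL alone, asymptotic linearity can be dropped as well. We take $p_0=2$ and use $\tilde\theta$ as a pilot estimator.

**Definition 2.4.** Put $\theta_n^\dagger=\theta_0$ for $n\le8$. For $J\ge3$, let $\kappa_J$ be the least power of 2 that is at least $\log J$, and put $m_J=2^J/\kappa_J$. Divide $\{2^J+1,\dots,2^{J+1}\}$ into consecutive blocks $B_1,\dots,B_{\kappa_J}$ of length $m_J$, and put
$$\Delta_a=m_J^{-1/2}\big(S(B_a)-m_J\tilde\theta_{2^J}\big).$$
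With $i=\lfloor J/2\rfloor$, let $\hat w_J$ be a median of the numbers
$$2^{-i/2}\|S(B_{i,2a})-S(B_{i,2a+1})\|,\qquad 0\le a<2^{i-1}.$$
For $2^J<n\le2^{J+1}$, let $b=\lfloor(n-2^J)/m_J\rfloor$. Let $H$ be the lexicographically first among the largest subsets of $\{1,\dots,b\}$ with

$$\sum_{a\in H}\|\Delta_a\|^2\le C^*\kappa_J(\hat w_J+2)^2,\tag{2.5}$$

where $C^*$ is the absolute constant of Lemma 3.7. Define
$$n\theta_n^\dagger=2^J\theta_{2^J}^\dagger+(n-2^J)\tilde\theta_{2^J}+\sqrt{m_J}\sum_{a\in H}\Delta_a.$$

**Theorem 2.4.** *If $\hat\theta$ satisfies* (1.1), *then $\theta^\dagger$ satisfies* (1.2), *and hence the uniform LIL with limit set $K_W$.*

*Proof.* We use the notation and conclusions of Lemma 3.7. Let $J$ be large, and let $\beta_J=o(\kappa_J)$ be the number of bad indices.

By part (b) of the lemma, the good indices in $\{1,\dots,b\}$ form a set satisfying (2.5). So at most $\beta_J$ indices are missing from $H$, and at most $2\beta_J$ are missing or bad. The Cauchy–Schwarz inequality, (2.5) and part (b) give
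$$\Big\|\sum_{a\in H}\Delta_a-\sum_{a\le b}(\Gamma_a-u_J)\Big\|\le\eta_J\kappa_J+O\big(\sqrt{\beta_J\kappa_J}\big)=o(\kappa_J).$$
By part (c), the incomplete last block contributes at most $\sqrt{m_J}(\|u_J\|+\kappa_J^{3/4})$ to the next display. Hence, uniformly for $2^J<n\le2^{J+1}$,
$$\Big\|n(\theta_n^\dagger-\theta)-2^J(\theta_{2^J}^\dagger-\theta)-\sum_{2^J<i\le n}W_i\Big\|=o(\kappa_J\sqrt{m_J})=o\big(\sqrt{2^J\log J}\big).$$
Summing over $J$ gives (1.2). □

**Remark 2.1.** A published uniform central limit theorem can be used directly as input to Theorem 2.4, under its own conditions and over a countable index set. Examples are the theorems of Asgharian and Wolfson (2005) for the length-biased nonparametric maximum likelihood estimator, Fakoor and Zamini (2016) for random truncation, and Morenz et al. (2024) for debiased machine learning estimators.

**Remark 2.2.** The results concern the modified estimators and hold for each fixed $P$. The constants are large and have not been optimized. Theorem 2.1 does not reach the endpoint $\rho(n)=1/n$. We do not claim that $\theta^\dagger$ satisfies (1.1).

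## 3. Proofs

Put $\mathcal A_n=\sigma(X_1,\dots,X_n)$. We use the Orlicz norm
$$|\xi|_e=\inf\{c>0:E\exp(|\xi|/c)\le2\}$$
and the following elementary facts.

- If $|\xi|_e\le c$ with $c>0$, then $P(|\xi|\ge cx)\le2e^{-x}$.
- A constant $c\ge0$ has norm at most $2c$.
- If $P(A)\le\eta<1$, then $|I_A|_e\le1/\log(1/\eta)$.
- A binomial variable with mean at most 1 has norm at most 2, because $\exp(e^{1/2}-1)<2$.

Adding two errors can double their norm. The first lemma shows that the norm hardly grows if the sum is retained only on a rare event, however that event is chosen.

**Lemma 3.1.** *Let $\xi',\xi''\ge0$ be independent with norms at most $\nu$, and let $A$ be any event with $P(A)\le3/M$. Then $|(\xi'+\xi'')I_A|_e\le\lambda\nu$.*

*Proof.* We may assume $\nu>0$. By Hölder's inequality and the choice of $M$,
$$E\exp\frac{(\xi'+\xi'')I_A}{\lambda\nu}\le1+\big(Ee^{(\xi'+\xi'')/\nu}\big)^{1/\lambda}P(A)^{1-1/\lambda}\le1+4^{1/\lambda}(3/M)^{1-1/\lambda}\le2.\qquad\square$$

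The blocks $B_{j,a}$ with $a\ge k_j$ lie to the right of $n_{j-1}$. Given $\mathcal A_{n_{j-1}}$, their variables $D(B_{j,a})$ are therefore i.i.d. Their common law $Q_j$ is obtained by treating $t_1,\dots,t_{j-1}$ as constants.

**Lemma 3.2.** *Almost surely, for all large $j$,*

$$Q_j\big((t_j,\infty)\big)\le\frac2M,\qquad Q_j\big([t_j,\infty)\big)\ge\frac1{2M}.\tag{3.1}$$

*Proof.* Condition on $\mathcal A_{n_{j-1}}$. Represent the $k_j$ variables defining $t_j$ as $Q_j^{-1}(1-U_a)$, where $Q_j^{-1}$ is the quantile function and the $U_a$ are independent and uniform. If $U$ is the $h_j$th smallest $U_a$, then
$$Q_j((t_j,\infty))\le U\le Q_j([t_j,\infty)).$$
Chernoff's bounds give $P(U>2/M)\le e^{-h_j/4}$ and $P(U<1/(2M))\le e^{-h_j/6}$. So (3.1) fails with probability at most $2(j+1)^{-2}$, which is summable. □

Fix $\eta_0\in(0,1/(4M)]$, depending only on $p_0$, with

$$\frac{2\log(8M)}{\log(1/\eta_0)}\le\lambda^2-\lambda.\tag{3.2}$$

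Note that $\lambda^2-\lambda<1$. For an estimator $\check\theta$ and a given $\zeta$, write
$$R_n(\check\theta)=n\|\check\theta_n-\theta-\mathbb P_n\zeta\|.$$
The next two lemmas assume the following condition.

**(H):** $1<p\le p_0$, $E\|\zeta(X_1)\|^p<\infty$, the function $s(x)/x^{1/p}$ is positive and nondecreasing on $[1,\infty)$, and
$$\limsup_nP\big(R_n(\hat\theta)>s(n)\big)<\eta_0.$$

Put $s_j=s(2^j)$, so that $s_j\ge\lambda^3s_{j-1}$ and $s_j\ge s_02^{j/p}$. For a block $B$ of level $j$ put
$$L(B)=\sum_{i\in B}\big(\theta+\zeta(X_i)I\{\|\zeta(X_i)\|\le s_j\}\big),$$
and for $j\ge1$ put
$$N(B)=\#\{i\in B:\|\zeta(X_i)\|>s_{j-1}\}.$$
The moment condition gives $EN(B)\to0$ as $j\to\infty$. Hence, for all large $j$,

$$|N(B)|_e\le2,\qquad P\big(\|S(B)-L(B)\|>s_j\big)\le\eta_0.\tag{3.3}$$

For a late block put $\mathcal E(B)=\|V(B)-L(B)\|$. Given $\mathcal A_{n_j}$, these errors are i.i.d. over the late blocks of level $j$. Let $\nu_j$ be their Orlicz norm, computed with $t_1,\dots,t_j$ held fixed. It is $\mathcal A_{n_j}$-measurable. By (2.2), $\mathcal E(B)$ has a finite bound that depends on the level and the thresholds but not on the position. In particular, $\nu_j<\infty$.

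**Lemma 3.3.** *Under* (H), *almost surely $\limsup_j\nu_j/s_j\le C_1:=6\lambda/(\lambda-1)$.*

*Proof.* Fix a realization of the thresholds and a level $j$ for which (3.1) and (3.3) hold. Probabilities and norms in this proof refer to the observations in one late block $B$ of level $j$. Put
$$r=\|S(B)-L(B)\|,\qquad y=\mathcal E(B')+\mathcal E(B''),\qquad z=s_jN(B).$$
Then $\|V(B')+V(B'')-L(B)\|\le y+z$, and so $D(B)\le r+y+z$.

We first bound the threshold. By (3.1) and (3.3),
$$P(y+z\ge t_j-s_j)\ge\frac1{2M}-\eta_0\ge\frac1{4M}.$$
Since $|y+z|_e\le2(\nu_{j-1}+s_j)$, it follows that

$$t_j\le s_j+2\log(8M)(\nu_{j-1}+s_j).\tag{3.4}$$

Let $A=\{D(B)>t_j\}\cup\{r>s_j\}$, so that $P(A)\le3/M$. There are three cases.

- Outside $A$, we have $\mathcal E(B)=r\le s_j$.
- If $D(B)>t_j$, then $\mathcal E(B)\le y+z$.
- If $D(B)\le t_j$ and $r>s_j$, then $\mathcal E(B)\le y+z+t_j$.

Consequently,
$$\mathcal E(B)\le s_j+yI_A+z+t_jI\{r>s_j\}.$$
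Take norms, and use Lemma 3.1 followed by (3.4) and (3.2):
$$\nu_j\le4s_j+\lambda\nu_{j-1}+\frac{t_j}{\log(1/\eta_0)}\le\lambda^2\nu_{j-1}+6s_j.$$
Thus $\nu_j/s_j\le\lambda^{-1}\nu_{j-1}/s_{j-1}+6$ for all large $j$, and the lemma follows by iteration. □

**Lemma 3.4.** *There is a constant $C_0$, depending only on $p_0$, such that under* (H)
$$\limsup_{n\to\infty}\frac{R_n(\tilde\theta)}{\ell_n\,s(n/\ell_n)}\le C_0\quad a.s.$$

*Proof.* In this proof $C$ denotes constants depending only on $p_0$.

*Step 1: almost sure bounds on blocks.* Almost surely, outside finitely many levels $j$, we have $\nu_j\le(C_1+1)s_j$ and

$$\mathcal E(B_{j,a})\le2\nu_j\log((j+1)(a+1)),\qquad N(B_{j,a})\le4\log((j+1)(a+1)),\tag{3.5}$$

$$\sum_{2k_j\le a<4k_{j+1}}\mathcal E(B_{j,a})\le4k_{j+1}\nu_j.\tag{3.6}$$

The first bound in (3.5) is for all late blocks, and the second is for all blocks. Indeed, by Markov's inequality, applied conditionally on $\mathcal A_{n_j}$ in the case of $\mathcal E$, each bound in (3.5) fails with probability at most $2(j+1)^{-2}(a+1)^{-2}$. Likewise, (3.6) fails with probability at most $(2/e)^{4k_{j+1}}$. These probabilities are summable.

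Next put
$$\Sigma_j=\sum_{i\le n_{j+1}}\|\zeta(X_i)\|I\{\|\zeta(X_i)\|>s_j\}.$$
Since $p>1$ and $E\|\zeta\|^p<\infty$,
$$E\sum_j\frac{\Sigma_j}{k_{j+1}s_j}\le\frac4{s_0}E\Big[\|\zeta\|\sum_{j:\,s_02^{j/p}<\|\zeta\|}2^{j(1-1/p)}\Big]<\infty.$$
Hence $\Sigma_j=o(k_{j+1}s_j)$ a.s.

*Step 2: the partition.* Let $J=\max\{j:n_j<n\}$, so that $n\le n_{J+1}$. Then $\log J\sim\ell_n$, and $2^J\le n/\ell_n$ for large $n$. All members of $\mathcal D_n$ have level at most $J$.

Call a member *inner* if its parent is not late, and *terminal* otherwise. An inner block of level $j$ has position $a<4k_{j+1}$, so it lies in $\{1,\dots,n_{j+1}\}$. By maximality, the parent of a terminal block contains $n+1$. So there is at most one terminal block on each level.

If $j\le J$ and $B_{j,a}$ meets $\{1,\dots,n+1\}$, then $a+1\le2^{J-j+3}k_{J+1}$. The logarithm in (3.5) is then at most $C(\log J+J-j)$. Since $s_j\le\lambda^{-3(J-j)}s_J$, the bounds (3.5) and (3.6) give
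$$\sum_{B\in\mathcal D_n}\mathcal E(B)\le O(1)+C\sum_{j\le J}s_j(\log J+J-j)\le O(1)+Cs_J\log J.$$
The term $O(1)$ comes from the exceptional levels. Each of them contributes a bounded number of bounded errors.

*Step 3: the truncation.* It remains to bound the terms $\zeta(X_i)$ omitted from $L(B)$, $B\in\mathcal D_n$.

A term omitted from an inner block of level $j$ is counted in $\Sigma_j$. A term omitted from a terminal block of level $j$ either is counted in $\Sigma_J$, or has norm in $(s_{l-1},s_l]$ for some $j<l\le J$. In the latter case $i$ belongs to the block $B^l$ of level $l$ that contains $n+1$. The total norm of the omitted terms is therefore at most
$$2\sum_{j\le J}\Sigma_j+\sum_{1\le l\le J}s_lN(B^l)\le O(1)+Cs_J\log J.$$
Since $s_J\le s(n/\ell_n)$ and $s_J\to\infty$, the lemma follows. □

The next two lemmas are used for Theorem 2.3.

**Lemma 3.5.** *Assume* (1.1) *and* (2.4). *There are bounded $L^\infty(\mathcal F)$-valued functions $\zeta^d$, and tight centred Gaussian processes $W^d$ that are jointly Gaussian with $W$, with the following properties. First, $E\|W-W^d\|\to0$. Second, for each $\eta>0$ and all large $d$,*

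$$\limsup_nP\big(\sqrt n\|\hat\theta_n-\theta-\mathbb P_n\zeta^d\|>\eta\big)<\eta.\tag{3.7}$$

*Third, on an enlarged space there are i.i.d. copies $(W_i,W_i^1,W_i^2,\dots)$ of $(W,W^1,W^2,\dots)$ such that, for every $d$,*

$$\Big\|\sum_{i\le n}\big(\zeta^d(X_i)-W_i^d\big)\Big\|=o\big(\sqrt{n\ell_n}\big)\quad a.s.\tag{3.8}$$

*Proof.* Orthonormalize the countably many centred truncations of the $\zeta_\varphi$ at integer levels. This gives a finite or infinite sequence of bounded, centred, orthonormal functions $g_r$ whose closed span contains every $\zeta_\varphi$. Put $v_r(\varphi)=P(g_r\zeta_\varphi)$. Each $v_r$ is bounded, because $\sup_\varphi P\zeta_\varphi^2=\sup_\varphi EW(\varphi)^2<\infty$.

With independent standard normal variables $\gamma_r$, realize $W$ coordinatewise as $\sum_r\gamma_rv_r$, and set
$$\zeta^d=\sum_{r\le d}g_rv_r,\qquad W^d=\sum_{r\le d}\gamma_rv_r=E[W\mid\gamma_1,\dots,\gamma_d].$$
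The process $W$ is an integrable random element of a separable subspace. Martingale convergence therefore gives $E\|W-W^d\|\to0$.

The sequence $\sqrt n(\hat\theta_n-\theta-\mathbb P_n\zeta^d)$ is a difference of two asymptotically tight sequences. By (2.4), its finite-dimensional distributions converge to those of $W-W^d$. So it converges weakly to $W-W^d$, which gives (3.7).

The class $\{2^{-r}g_r/\|g_r\|_\infty\}$ is uniformly bounded and has summable variances, so it is Donsker. Proposition 3.1 gives independent standard normal variables $\gamma_{ir}$ with
$$\sum_{i\le n}(g_r(X_i)-\gamma_{ir})=o\big(\sqrt{n\ell_n}\big)\quad a.s.$$
for each $r$. Define $W_i$ and $W_i^d$ from $(\gamma_{ir})_r$ as above. Then (3.8) holds. □

**Lemma 3.6.** *For each $\epsilon\in(0,1/20]$ there is $\eta\in(0,\epsilon\wedge\eta_0]$ with the following property. If $\zeta$ is bounded and $\limsup_nP(R_n(\hat\theta)>\eta\sqrt n)<\eta$, then*

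(a) $\limsup_nP\big(R_n(\theta^*)>2\sqrt{\epsilon n}\big)\le7\sqrt\epsilon$;

(b) $\limsup_nR_n(\theta^*)/\sqrt{n\ell_n}\le C\sqrt\epsilon$ *a.s., where $C$ is an absolute constant.*

*Proof.* Choose $\eta\le\epsilon\wedge\eta_0$ so small that $C_1\eta<\epsilon$ and

$$e^{\eta/\epsilon}+4e^{-(\sqrt2-1)/(2\epsilon)}+4e^{1/\epsilon}\eta^{1-1/\sqrt2}\le2.\tag{3.9}$$

This is possible because the middle term is less than $0.1$. Condition (H) holds with $p=2$ and $s(x)=\eta\sqrt x$. By Lemma 3.3, almost surely $\nu_j\le\epsilon2^{j/2}$ for all large $j$.

Write $\Lambda(B)=\sum_{i\in B}(\theta+\zeta(X_i))$. Choose a nonrandom $j_1\ge0$ such that, on all levels $j>j_1$, we have $L(B)=\Lambda(B)$ and
$$P\big(\|S(B)-\Lambda(B)\|>\eta2^{j/2}\big)\le\eta.$$

*Step 1: an auxiliary array.* Put $\bar V(B)=\Lambda(B)$ on the levels $j\le j_1$, and also on late blocks whose level satisfies $\nu_j>\epsilon2^{j/2}$. Put $\bar V=V$ on the other late blocks. On early blocks of level $j>j_1$, define $\bar V$ from its values on the halves, by the rule with threshold $2^{j/2}$.

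The maximal late sub-blocks of an early block of level $j$ have level at least $j-\log_2(4k_j)$. Hence, almost surely, $\bar V=V$ on all sufficiently high levels.

The partition $\mathcal D_n^*$ has at most two members on each level $j\ge1$: the block $B_{j,1}$, and a block whose parent contains $n+1$. It has at most three members on level 0. By (2.2), replacing $V$ by $\bar V$ changes the sums below by $O(1)$ a.s.

*Step 2: exponential moments.* For an early or late block $B=B_{j,a}$, put
$$x(B)=\frac{\|\bar V(B)-\Lambda(B)\|}{\epsilon2^{j/2}}.$$
This variable is $\mathcal A_{(a+1)2^j}$-measurable. We claim that

$$E\big[e^{x(B)}\mid\mathcal A_{a2^j}\big]\le2.\tag{3.10}$$

This holds by construction for $j\le j_1$ and for late blocks. For early blocks we use induction on $j$. Put
$$y=\frac{x(B')+x(B'')}{\sqrt2},\qquad r=2^{-j/2}\|S(B)-\Lambda(B)\|.$$
Successive conditioning gives $E[e^{\sqrt2y}\mid\mathcal A_{a2^j}]\le4$, and $r$ is independent of $\mathcal A_{a2^j}$. There are three cases.

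- If $r\le\eta$ and $y\le1/(2\epsilon)$, then $r+\epsilon y\le1$. The rule selects $S(B)$, and $x(B)\le\eta/\epsilon$.
- If $r\le\eta$ and $y>1/(2\epsilon)$, then $x(B)\le\max(\eta/\epsilon,y)=y$.
- If $r>\eta$, then $x(B)\le y+1/\epsilon$, by (2.2).

The three cases contribute at most the three terms of (3.9). In the second we use $e^y\le e^{\sqrt2y}e^{-(\sqrt2-1)/(2\epsilon)}$, and in the third Hölder's inequality. This proves (3.10).

*Step 3: proof of* (a). By (3.10), $Ex(B)\le1$. Thus
$$E\sum_{B\in\mathcal D_n^*}\|\bar V(B)-\Lambda(B)\|\le2\epsilon\sum_{j:\,2^j\le n}2^{j/2}\le7\epsilon\sqrt n.$$
Markov's inequality and Step 1 give (a).

*Step 4: proof of* (b). Choose the integer $m$ with
$$\frac n{2\epsilon\ell_n}<2^m\le\frac n{\epsilon\ell_n}.$$
Then $\log m\sim\ell_n$. For large $n$, every late block in $\{1,\dots,n\}$ has length at most $n/\ell_n<2^m$.

Split each member of $\mathcal D_n^*$ of level above $m$ into blocks of level $m$. Only early blocks are split. By (2.2), the sum of the values of $V$ changes by at most
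$$\sum_{j>m}n2^{-j}2^{j/2}\le4\sqrt{\epsilon n\ell_n}.$$
The resulting blocks of level $m$ have positions $1\le a\le\log m$. On each level $j<m$ there are at most three blocks, and their positions satisfy $a+1\le2^{m-j}\log m$.

By (3.10) and the Borel–Cantelli lemma, almost surely,
$$\sum_{1\le a\le\log m}x(B_{m,a})\le3\log m,\qquad x(B_{j,a})\le2\log((j+1)(a+1)),$$
apart from finitely many $m$ and finitely many $(j,a)$. The errors of the resulting blocks therefore sum to at most $O(1)+C\epsilon2^{m/2}\log m$. Since $\epsilon2^{m/2}\log m\le(1+o(1))\sqrt{\epsilon n\ell_n}$, this proves (b). □

The last lemma is used for Theorem 2.4 and has the notation of Definition 2.4.

**Lemma 3.7.** *There is an absolute constant $C^*$ for which the following holds under* (1.1). *One can construct i.i.d. copies $W_i$ of $W$ on an enlarged space, and numbers $\eta_J\to0$, with the properties below. Put*
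$$\Gamma_a=m_J^{-1/2}\sum_{i\in B_a}W_i,\qquad u_J=\sqrt{m_J}(\tilde\theta_{2^J}-\theta).$$
*Call $a\le\kappa_J$ bad if $\|\Delta_a-(\Gamma_a-u_J)\|>\eta_J$, and good otherwise. Then, almost surely:*

(a) *the number of bad indices is $o(\kappa_J)$;*

(b) *$\|u_J\|$ and $\hat w_J$ are bounded, and for large $J$,*
$$\sum_{a\le\kappa_J}\big(\|\Gamma_a-u_J\|+1\big)^2\le C^*\kappa_J(\hat w_J+2)^2;$$

(c) *for large $J$, the sum of the $W_i$ over any initial segment of any $B_a$ has norm at most $\kappa_J^{3/4}\sqrt{m_J}$.*

*Proof.* By the almost sure representation theorem (Van der Vaart and Wellner, 1996, Theorem 1.10.4), $\sqrt m(\hat\theta_m-\theta)$ can be coupled with $W$ so that their distance tends to zero in probability. Also, $W$ has the law of $m^{-1/2}\sum_{i\le m}W_i$.

All these variables take values in the Polish space $\mathbb R^{\mathcal F}$. Regular conditional distributions therefore let us realize the coupling on each block, using an independent auxiliary uniform variable for each (Kallenberg, 2002, Theorem 6.10). We obtain i.i.d. $W_i$ such that the differences
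$$\Delta_a-(\Gamma_a-u_J)=m_J^{-1/2}\big(S(B_a)-m_J\theta\big)-\Gamma_a$$
are independent, and exceed $\eta_J$ in norm with probability at most $\eta_J$, for some $\eta_J\to0$.

(a) For fixed $\epsilon>0$, the probability of at least $\epsilon\kappa_J$ bad indices is at most $(2\eta_J^\epsilon)^{\kappa_J}$. This is eventually less than $J^{-2}$.

(b) Let $w$ be the smallest median of $\|W\|$. By Proposition 3.2(b),
$$P\Big(\sum_a\|\Gamma_a\|^2>3c_1(w+1)^2\kappa_J\Big)\le(2e^{-3})^{\kappa_J}\le J^{-2}.$$
The same proposition and (1.1) give (H) with $\zeta=0$ and $s(x)=c_2(w+1)\sqrt x$, where $c_2$ is absolute. Since $m_J\le2^J/\ell_{2^J}$, Lemma 3.4 gives $\|u_J\|\le c_3(w+1)$ eventually, where $c_3$ is absolute.

The $2^{\lfloor J/2\rfloor-1}$ variables defining $\hat w_J$ are i.i.d. and converge in law to $\sqrt2\|W\|$. Hoeffding's inequality and the Borel–Cantelli lemma show that $\hat w_J$ is bounded and eventually at least $w-1$. So (b) holds with $C^*=3(3c_1+c_3^2+1)$.

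(c) By Lévy's maximal inequality and Proposition 3.2(b), the probability of failure is at most
$$4\kappa_J\exp\big(-\kappa_J^{3/2}/(c_1(w+1)^2)\big),$$
which is summable in $J$. □

We close with the two cited results used above.

**Proposition 3.1.** (Theorem 1.3 of Dudley and Philipp, 1983) *Let $\mathcal G$ be a countable $P$-Donsker class with a square integrable envelope. On the product of the sample space with the unit interval there are i.i.d. $P$-Brownian bridges $G_i$ with*
$$\sup_{g\in\mathcal G}\Big|\sum_{i\le n}\big(g(X_i)-Pg-G_i(g)\big)\Big|=o\big(\sqrt{n\ell_n}\big)\quad a.s.$$

**Proposition 3.2.** (LePage, 1973; Ledoux and Talagrand, 1991, Chapters 3 and 8) *Let $W,W_1,W_2,\dots$ be i.i.d. centred Gaussian elements of a separable Banach space.*

(a) *Almost surely, $(2n\ell_n)^{-1/2}\sum_{i\le n}W_i$ is relatively compact with limit set $K_W=\{E[\gamma W]:E\gamma^2\le1\}$. Every element of $K_W$ has norm at most $\sqrt{\pi/2}\,E\|W\|$.*

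(b) *There is an absolute constant $c_1$ such that, for any median $w$ of $\|W\|$,*
$$E\exp\big(\|W\|^2/(c_1(w+1)^2)\big)\le2.$$
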